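\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\vol}{vol}

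\title{Online $\ell_p$ Row Sampling without Logarithmic Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online row sampling, the rows of an $n\times d$ matrix arrive one at a time, and each must at once be discarded or given a permanent weight. The weighted rows must form an $\ell_p$ subspace embedding of every prefix. For a stream of condition number $\kappa$ this can require $\Omega(d\log(n\kappa))$ rows, and for $p<2$ the existing algorithms keep more by further logarithmic factors in $d$ or $n$. We remove these factors for every fixed $p\in(0,2)$, in polynomial time. To reach accuracy $\eps$ for $p\in[1,2)$, our algorithm keeps $\cO(\eps^{-2}\log^2(1/\eps)\cdot d\log(n\kappa))$ rows in expectation, which is optimal apart from the logarithms of $1/\eps$. For $p=1$ we also give a deterministic algorithm, not known to be efficient, that keeps the optimal $\cO(\eps^{-2}d\log(n\kappa))$ rows.
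\end{abstract}

\section{Introduction}

A standard way to solve a large regression problem $\min_x\norm{Ax-b}_p$ with $A\in\R^{n\times d}$ is to solve it on a small weighted subset of the rows. The subset should be a \emph{subspace embedding}, that is, it should preserve $\norm{Ax}_p^p$ up to a factor $1\pm\eps$ for all $x$. When labels are expensive, as in active regression~\cite{MMWY}, only the labels of the chosen rows are bought, so every extra row has a price.

If all of $A$ is available, the number of rows needed for $p\in[1,2]$ is now well understood. Independent sampling by Lewis weights uses $\cO(\eps^{-2}d\log d)$ rows~\cite{Tal90,CP15,DKa}, and its logarithm reflects the coupon collector's problem. Dependent choices achieve $\cO(d/\eps^2)$. This was shown by Batson, Spielman and Srivastava~\cite{BSS} for $p=2$, and recently by Reis and Rothvoss~\cite{RR} for $p=1$ and by Dai and Kosov for $1<p<2$ (see~\cite{DKb}, which also obtains a size linear in $d$ for $p<1$). Reis and Rothvoss point out that their proof gives no polynomial-time construction.

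Less is known in the \emph{online setting}, where each row must be kept or discarded on arrival. Here a factor logarithmic in the condition number $\kappa$ cannot be avoided. For $p=2$, Cohen, Musco and Pachocki~\cite{CMP} showed that it is the only loss: an online version of the barrier method keeps $\cO(\eps^{-2}d\log\kappa)$ rows. The case $p=1$ was treated in~\cite{BDM}. Chen, Li and Sun~\cite{CLS} used online Lewis weights for $p\in[1,2]$ to solve online active regression, and Woodruff and Yasuda~\cite{WYa,WYb} sharpened these bounds and extended them to other $p$. For $p<2$, all these algorithms oversample in order to survive a union bound. Their embeddings have $\eps^{-2}d\log(n\kappa)$ rows times further logarithmic factors in $d$ or $n$.

In this paper, we ask whether the oversampling is necessary. The recent offline constructions do not answer this, because they choose all weights jointly after inspecting the whole matrix. The method for $p=2$ does not answer it either. It relies on an eigenvalue computation to find the directions in which the sample is about to fail, and no such test is available for other $p$.

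\paragraph{Our Results.} We show that oversampling is unnecessary, even for efficient algorithms. For fixed $p\in(0,2)$, we give a polynomial-time online algorithm that keeps $\cO(m_p(\eps)\,d\log(n\kappa))$ rows in expectation (Theorem~\ref{thm:main}), where
\begin{equation}\label{eq:mp}
m_p(\eps)=\begin{cases}
\eps^{-2}\log(1/\eps), & 1<p<2,\\
\eps^{-2}\log^2(1/\eps), & p=1,\\
(\eps^{-2}\log(1/\eps))^{1/p}, & 0<p<1.
\end{cases}
\end{equation}
Its weights are never revised, and they embed all prefixes simultaneously. Any algorithm with these properties needs $\Omega(\eps^{-2}d\log(n\kappa))$ rows when $\eps>d^{-1/2}$ (Theorem~\ref{thm:lower}). The dependence on $d$ and $\log(n\kappa)$ is thus optimal for every $p<2$. For $p=1$, a second algorithm matches the lower bound in $\eps$ as well (Theorem~\ref{thm:p=1}). It is deterministic, and hence also works against an adaptive adversary, but it computes volumes of convex bodies.

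Our analysis owes much to Dai and Kosov~\cite{DKb}. From their offline argument we take the use of sparse integer coefficients with a concave cost, the repeated rounding of odd coefficients, and the aim of reducing to local constraints. Their localization uses a Kadison--Singer type theorem applied to the entire input. Our main contribution is a system of local constraints that can be found in polynomial time from the rows seen so far, and in which every constraint discovered later is already implied, on the past rows, by earlier ones. Other borrowed tools are credited where they are used.

\section{Preliminaries}

\paragraph{Notation.} We fix $p\in(0,2)$. The letter $C$ and the $\cO$-notation hide constants that depend only on $p$. Logarithms are natural, $[T]=\{1,\dots,T\}$, and $\mathbf e_i$ is the $i$-th standard basis vector. For $f\in\R^T$, we write $f_{<T}$ for its first $T-1$ coordinates. Scalar functions act on vectors coordinatewise. In running times, real arithmetic, $\exp$, $\log$ and biased coin flips have unit cost.

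\paragraph{The online model.} The rows of $A$ are $a_1,\dots,a_n\in\R^d$, and $A^{(T)}$ consists of the first $T$ of them. The algorithm is given an upper bound $n\ge2$ on the length of the stream and a lower bound on the nonzero singular values of all prefixes. We rescale so that the latter is $1$, and let $\kappa=\max\{1,\norm{A}_2\}$. When the given bound is tight, $\kappa$ is at most the online condition number of~\cite{CLS}.

\begin{definition}
An \emph{online $\eps$-embedding} is a sequence of weights $w_t\ge0$, with $w_t$ chosen before $a_{t+1}$ is seen, such that
\[
\Big|\sum_{t\le T}(w_t-1)|a_t^\top x|^p\Big|\le\eps\norm{A^{(T)}x}_p^p\qquad\text{for all $T$ and all }x\in\R^d.
\]
Row $t$ is \emph{kept} if $w_t>0$.
\end{definition}

Both sides depend only on the projection of $x$ onto the row space of $A^{(T)}$, where $\norm{x}_2\le\norm{A^{(T)}x}_2\le\norm{A^{(T)}x}_p$. It therefore suffices to prove
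\begin{equation}\label{eq:goal}
\Big|\sum_{t\le T}(w_t-1)|a_t^\top x|^p\Big|\le\frac\eps2\Big(\norm{A^{(T)}x}_p^p+\norm{x}_2^p\Big).
\end{equation}

\paragraph{Auxiliary rows.} Let $d\le n$ and $\theta\in[\frac1{2n},\frac1{40}]$. To any stream $(a_t)$ of at most $n$ rows we attach rows $u_j$ of small online leverage. There are $N=d\lceil1/\theta\rceil$ initial rows, with indices $j\le0$, namely $\lceil1/\theta\rceil$ copies of each $N^{-1/p}\mathbf e_i$. Put $M_t=\sum_{j\le t}u_ju_j^\top$ for $t\ge0$. If $a_t^\top M_{t-1}^{-1}a_t\le\theta$, let $u_t=a_t$. Otherwise call row $t$ \emph{heavy}, and let $u_t$ be the positive multiple of $a_t$ with $u_t^\top M_{t-1}^{-1}u_t=\theta$. For $t\ge1$ define
\[
\lambda_t=u_t^\top M_{t-1}^{-1}u_t\le\theta,\qquad L_{t,j}=u_t^\top M_{t-1}^{-1}u_j\cdot\one\{j<t\}.
\]
The following facts, of a kind familiar from online ridge regression~\cite{AW}, are proved in Appendix~\ref{app:kernel}.

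\begin{lemma}\label{lem:kernel}
\begin{enumerate}[label=(\roman*)]
\item If $y_j=u_j^\top x$, then $(Ly)_t=y_t$ for $t\ge1$, and $\sum_{j\le T}|y_j|^p\le\sum_{t\le T}|a_t^\top x|^p+\norm{x}_2^p$.
\item $\sum_jL_{t,j}^2\le\theta$ for every $t$, and $\sum_tL_{t,j}^2\le2\theta$ for every $j$.
\item For any vector $z$, let $r=Lz$, $v_t=\sum_{j\le t}z_ju_j$ and $\Pi_t=v_t^\top M_t^{-1}v_t$. Then
\[
\Pi_t-\Pi_{t-1}=\frac{\lambda_tz_t^2+2z_tr_t-r_t^2}{1+\lambda_t}.
\]
Moreover, $\Pi_0$ is the quadratic form in $(z_j)_{j\le0}$ of an orthogonal projection whose diagonal entries are at most $\theta$.
\item If $\norm{a_t}_2\le R$ for all $t$, then at most $2\theta^{-1}d\log(1+nR^2N^{2/p})$ rows are heavy.
\end{enumerate}
\end{lemma}

\paragraph{Strong sets.} In a graph with nonnegative edge weights, a vertex set $X$ is \emph{$\tau$-strong} if every partition of $X$ into two nonempty parts is crossed by edges of total weight at least $\tau$. Singletons are strong. If two strong sets intersect, or are joined by weight at least $\tau$, then their union is strong. Hence the maximal strong subsets of any vertex set partition it; these are the strong components of Bencz\'ur and Karger~\cite{BK}. The next lemma is proved in Appendix~\ref{app:strong}.

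\begin{lemma}\label{lem:strong}
Let $\tau\le1$, and suppose that every vertex has weighted degree at most $1$. There is a polynomial-time sampler which, given a vertex $j$, outputs each $\tau$-strong set $X\ni j$ with probability at least $(\tau/2e)^{|X|}$. In particular, $j$ lies in at most $(2e/\tau)^m$ strong sets of size $m$.
\end{lemma}

\section{Algorithms and Main Results}

The algorithm passes the stream through $\cO(\log n)$ stages. A stage gives each row a sign $s_t\in\{-1,0,1\}$ and multiplies its weight by $1+s_t$, so its error is $\sum_ts_t|a_t^\top x|^p$. Independent random signs keep this error small except in rare places, and oversampling is the cost of making those places so rare that none exists. We instead watch for them, and set $s_t=0$ on the rows that could make them worse. This kind of freezing goes back to Beck~\cite{Beck}. The objects that we watch are the following.

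\begin{definition}\label{def:dict}
A \emph{pattern} at time $T$ is a pair $(f,c)$ of a nonzero vector $f\in\R^T$ and a cost $c>0$. Let $\cD=(\cD^T)_T$ consist of countable sets of patterns, with $\cD^T$ determined by the first $T$ rows. For $f\in\R^T$, let $\cost_\cD(f)$ be the least total cost of patterns in $\cD^T$ that have disjoint supports and sum to $f$; it is $0$ for $f=0$, and $\infty$ if there are no such patterns. We call $\cD$ a \emph{dictionary of density $\xi\le1/e$} if, for all $T$,
\begin{enumerate}[label=(D\arabic*)]
\item $\sum_{(f,c)\in\cD^T:\,f_t\ne0}e^{-c}\le\xi$ for every $t\in[T]$;
\item $\cost_\cD(f_{<T})\le\cost_\cD(f)$ for every $f\in\R^T$.
\end{enumerate}
A pattern is \emph{cheap} if $c\le5\log n$.
\end{definition}

By (D1), every cost is at least $1$, and only finitely many patterns in $\cD^T$ cost less than any given number. At most $n^6$ are cheap. It is enough to verify (D2) on patterns, in the form $\cost_\cD(f_{<T})\le c$. This condition is what allows the signs to be chosen online.

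Let $\Lambda=\theta$, $\theta\log(1/\theta)$ or $\theta^p$ according as $p>1$, $p=1$ or $p<1$, and put $\gamma=\gamma(\theta)=\sqrt{\Lambda\log(1/\theta)}$.

\begin{lemma}[Main lemma]\label{lem:main}
There is a dictionary $\cD$ of density $4\theta$ with the following property. For every $T$ and $x$, with $y=(u_j^\top x)_{j\le T}$, there are vectors $\Delta_h\in\R^T$, indexed by $h\in2^{\mathbb Z}$, such that
\[
(|y_t|^p)_{t\in[T]}=\sum_hh^p\Delta_h,\qquad
\sum_hh^p\norm{\Delta_h}_2^2\le C\norm{y}_p^p,\qquad
\sum_hh^p\cost_\cD(\Delta_h)\le C\gamma^2\norm{y}_p^p.
\]
A randomized procedure lists cheap patterns of $\cD^T$ from the first $T$ rows in time $\poly(n)$. It lists nothing else, and its list is complete with probability at least $1-n^{-4}$.
\end{lemma}

One stage is shown in Algorithm~\ref{alg:halve} and the whole procedure in Algorithm~\ref{alg:main}, where $C_0$ is a sufficiently large constant.

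\begin{algorithm}[ht]
\caption{\textsc{Halve}$(\theta)$}\label{alg:halve}
\begin{algorithmic}[1]
\While{a row $a_T$ arrives}
\State Compute $u_T$ and list the cheap patterns of $\cD^T$ (Lemma~\ref{lem:main})
\State Call a listed $(f,c)$ \emph{endangered} if $|\sum_{t<T}s_tf_t|>\gamma\norm{f_{<T}}_2^2+c/\gamma$
\If{row $T$ is heavy, or some endangered pattern has $f_T\ne0$}
\State $s_T\gets0$
\Else
\State $s_T\gets$ a uniformly random sign
\EndIf
\State If $s_T\ne-1$, output the row $(1+s_T)^{1/p}a_T$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Online row sampling for $p\in(0,2)$}\label{alg:main}
\begin{algorithmic}[1]
\State $\theta_*\gets1/(C_0m_p(\eps))$; if $n\le d/\theta_*$, give every row weight $1$ and stop
\State $K\gets$ the least integer with $(2/3)^K\theta_*\le1/n$
\State $\theta_\ell\gets(2/3)^{K-\ell}\theta_*$ for $\ell=0,\dots,K$
\State Pass each arriving row through \textsc{Halve}$(\theta_0),\dots,$\textsc{Halve}$(\theta_K)$ in turn, until it is dropped
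\State $w_t\gets$ the product of the factors $1+s$ that row $t$ received
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main result]\label{thm:main}
Let $p\in(0,2)$ and $\eps\in(0,1/2]$, and let $A\in\R^{n\times d}$ be fixed in advance. Algorithm~\ref{alg:main} runs in time $\poly(n,d)$ and produces an online $\eps$-embedding with probability at least $1-1/n$. The expected number of kept rows is
\[
\cO\big(m_p(\eps)\,d\log(n\kappa)\big),
\]
with $m_p$ as in~\eqref{eq:mp}. Furthermore, $\E w_t=1$ for every $t$.
\end{theorem}

Applied to $[A\ b]$, the theorem gives an online coreset for $\ell_p$ regression. Since the weights are unbiased, the usual argument (see~\cite{MMWY}) also applies when the labels are hidden.

\begin{corollary}
Let $A$ and $b$ be fixed in advance. There is a polynomial-time online algorithm that queries $\cO(d\log(n\kappa))$ labels in expectation and, for each fixed $T$, solves $\ell_p$ regression on the first $T$ points up to a constant factor with probability at least $0.9-1/n$.
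\end{corollary}
\begin{proof}
Take $\eps=1/2$, query the kept rows, and let $\tilde x$ minimize the weighted loss. Let $x^*$ minimize the true loss $\sum_{t\le T}|a_t^\top x-b_t|^p$, with value $V$. By Markov's inequality, with probability at least $0.9$ both $x^*$ and $\tilde x$ have weighted loss at most $10V$. Using $|a+b|^p\le2(|a|^p+|b|^p)$ and the embedding, we get $\norm{A^{(T)}(\tilde x-x^*)}_p^p\le80V$. The true loss of $\tilde x$ is then at most $162V$.
\end{proof}

\section{Proofs of the Main Results}

We first deduce Theorem~\ref{thm:main} from Lemma~\ref{lem:main}. The lemma is then proved from three ingredients:
\begin{enumerate}[label=(\roman*)]
\item dictionaries can be combined by any coordinatewise operation (Section~\ref{sec:combine});
\item every vector $y$ is predicted by a sparse integer combination of columns of $L$ (Section~\ref{sec:predict});
\item a sum of columns of $L$ with \emph{random} signs is close to a vector of low cost (Section~\ref{sec:blocks}).
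\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:halve}
Run \textsc{Halve}$(\theta)$ on a fixed stream of at most $n$ rows. Each row that is not heavy is dropped with probability at least $0.4$. With probability at least $1-2n^{-3}$, for all $T$ and $x$,
\[
\Big|\sum_{t\le T}s_t|a_t^\top x|^p\Big|\le C\gamma\Big(\sum_{t\le T}|a_t^\top x|^p+\norm{x}_2^p\Big).
\]
\end{lemma}
\begin{proof}
The dictionary does not depend on the signs. Given the past and the lists, each $s_t$ is either $0$ or a uniform sign. Hence $\E\exp(2\gamma\langle s,f\rangle-2\gamma^2\norm{f}_2^2)\le1$ for every fixed vector $f$, and
\begin{equation}\label{eq:tail}
\Pr\{|\langle s,f\rangle|>\gamma\norm{f}_2^2+c/\gamma\}\le2e^{-2c}.
\end{equation}
By (D1), some endangered pattern has $f_T\ne0$ with probability at most $8\theta\le0.2$. This proves the first claim.

We have $\sum_T\sum_{(f,c)\in\cD^T}e^{-c}\le4\theta n^2$. By~\eqref{eq:tail}, the probability that $|\langle s,f\rangle|>\gamma\norm{f}_2^2+c/\gamma$ for some pattern that is not cheap is therefore at most $2n^{-5}\cdot4\theta n^2\le n^{-3}$. Assume that this does not happen and that all lists are complete. We show by induction on $T$ that
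\begin{equation}\label{eq:balanced}
|\langle s,f\rangle|\le\gamma\norm{f}_2^2+2\cost_\cD(f)/\gamma\qquad\text{for all }f\in\R^T.
\end{equation}
Squared norms add over disjoint supports, so it suffices to bound $|\langle s,f\rangle|$ by $\gamma\norm{f}_2^2+2c/\gamma$ for each cheap $(f,c)\in\cD^T$. If $s_Tf_T=0$, this follows from the induction hypothesis for $f_{<T}$ and (D2). Otherwise the pattern was not endangered at time $T$, and the bound follows from $|f_T|\le\gamma f_T^2+1/(4\gamma)$ and $c\ge1$.

Apply~\eqref{eq:balanced} to the vectors $\Delta_h$ of Lemma~\ref{lem:main} and sum with weights $h^p$. This gives $|\sum_{t\in[T]}s_t|y_t|^p|\le C\gamma\norm{y}_p^p$. Since $u_t=a_t$ whenever $s_t\ne0$, Lemma~\ref{lem:kernel}(i) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $n>d/\theta_*$. Then $d\le n$, $K=\cO(\log n)$, and every $\theta_\ell$ lies in $[\frac1{2n},\frac1{40}]$. The input of a stage depends only on $A$ and on the coins of the earlier stages, so we can condition on it and apply Lemma~\ref{lem:halve}. With probability at least $1-1/n$, its error bound holds in all stages. Stage $\ell$ then changes $\norm{x}_2^p$ plus the weighted sum of $|a_t^\top x|^p$ over any prefix by a factor of $1\pm C\gamma(\theta_\ell)$. As the $\theta_\ell$ are geometric, $\sum_\ell C\gamma(\theta_\ell)=\cO(\gamma(\theta_*))$, which is at most $\eps/4$ for large $C_0$. This proves~\eqref{eq:goal}.

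All rows in all stages have norm at most $2^{K/p}\kappa$. By Lemma~\ref{lem:kernel}(iv), stage $\ell$ sees at most $2D/\theta_\ell$ heavy rows, where $1\le D=\cO(d\log(n\kappa))$. The expected number $n_\ell$ of rows entering stage $\ell$ thus satisfies
\[
n_0\le1/\theta_0,\qquad n_{\ell+1}\le0.6\,n_\ell+2D/\theta_\ell.
\]
By induction $n_\ell\le30D/\theta_\ell$, so at most $20D/\theta_*$ rows are kept in expectation. Each factor $1+s$ has conditional mean $1$, whence $\E w_t=1$. The running time follows from Lemma~\ref{lem:main}.
\end{proof}

\subsection{Combining Dictionaries}\label{sec:combine}

The counting in the next proof is the tree bound used in cluster expansions~\cite{KP}.

\begin{lemma}\label{lem:combine}
Let $\cD_1,\cD_2$ be dictionaries of density $\xi/2$, where $\xi\le1/e$, and let $\Gamma:\R^2\to\R$ satisfy $\Gamma(0,0)=0$. There is a dictionary $\cD=[\Gamma,\xi;\cD_1,\cD_2]$ of density $\xi$ such that
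\begin{equation}\label{eq:combine}
\cost_\cD(\Gamma(f,g))\le\cost_{\cD_1}(f)+\cost_{\cD_2}(g)+\xi(|\supp f|+|\supp g|).
\end{equation}
Enlarging $\cD_1$ or $\cD_2$ only adds patterns to $\cD$. The cheap patterns of $\cD^T$ can be computed from those of $\cD_1^T$ and $\cD_2^T$ with $\poly(n)$ operations and evaluations of $\Gamma$.
\end{lemma}
\begin{proof}
Let $a$ range over the disjoint union of $\cD_1^T$ and $\cD_2^T$, with support $S_a$ and cost $c_a$. Write $a\sim b$ if $a\ne b$ and $S_a\cap S_b\ne\emptyset$. A \emph{cluster} is a finite connected set in this graph in which members from the same dictionary have disjoint supports. Its cost is the sum of $c_a+\xi|S_a|$ over its members. Its vector is $\Gamma(f,g)$, where $f$ and $g$ are the sums of its members from $\cD_1^T$ and $\cD_2^T$. The patterns of $\cD^T$ are the nonzero vectors of clusters, with their costs.

To prove~\eqref{eq:combine}, take optimal decompositions of $f$ and $g$ and group their patterns into connected components. These are clusters that occupy disjoint sets of coordinates, and their vectors sum to $\Gamma(f,g)$. Condition (D2) for a cluster follows by applying~\eqref{eq:combine} to $f_{<T}$ and $g_{<T}$ and using (D2) for $\cD_1$ and $\cD_2$.

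Let $W_a^m$ be the sum of $e^{-\text{cost}}$ over the clusters that contain $a$ and have at most $m$ members. We claim that $W_a^m\le e^{-c_a}$. Removing $a$ from a cluster leaves disjoint smaller clusters, each containing a neighbour of $a$. By induction on $m$ and (D1),
\[
W_a^m\le e^{-c_a-\xi|S_a|}\prod_{b\sim a}(1+W_b^{m-1})\le e^{-c_a-\xi|S_a|}\exp\Big(\sum_{t\in S_a}\sum_{b:\,t\in S_b}e^{-c_b}\Big)\le e^{-c_a}.
\]
A cluster whose vector is nonzero at $t$ has a member $a$ with $t\in S_a$, so (D1) follows.

The claim also shows that at most $n^6$ clusters cost at most $5\log n$. All their members are cheap, and each such cluster with several members arises from a smaller one by adding one member. We can therefore generate them in order of size.
\end{proof}

\subsection{Sparse Prediction}\label{sec:predict}

For $y=(u_j^\top x)_{j\le T}$, define
\[
k(y)=\sum_{j\le T}\varphi(y_j),\qquad\text{where }\varphi(v)=\min\{\theta v^2,\ \theta|v|,\ (\theta|v|)^{p/2}\}.
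\]
The three terms attain the minimum for $|v|\le1$, for $1\le|v|\le1/\theta$ and for $|v|\ge1/\theta$, respectively. The next proof combines random rounding with a correction after each mistake, as in the perceptron algorithm.

\begin{lemma}\label{lem:predict}
There is an integer vector $(q_j)_{j\le T}$ such that $r_t=y_t-(Lq)_t/\theta$, $t\in[T]$, satisfies
\[
\sum_j|q_j|^{p/2}+\#\{t:|r_t|>2\}+\theta\norm{r}_2^2\le21\,k(y).
\]
\end{lemma}
\begin{proof}
Let $\bar y_j=y_j\one\{|y_j|\le1\}$. Independently for each $j$, round $\theta(y_j-\bar y_j)$ to an adjacent integer $\zeta_j$ without bias. Then
\[
\theta\bar y_j^2+\Var\zeta_j\le\varphi(y_j),\qquad
\E|\zeta_j|^{p/2}\le\min\{\E|\zeta_j|,(\E|\zeta_j|)^{p/2}\}\le\varphi(y_j).
\]
Put $q_j=\zeta_j+\chi_j$, where $\chi_j=0$ for $j\le0$ and $\chi_t=\sgn(r_t)\one\{|r_t|>2\}$ for $t\ge1$. This is well defined because $r_t$ depends only on the $q_j$ with $j<t$. With $z=y-q/\theta$ we have $r=Lz$ by Lemma~\ref{lem:kernel}(i).

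Given the past, $z_t$ has mean $\bar y_t-\chi_t/\theta$ and variance $\theta^{-2}\Var\zeta_t$. Using $\lambda_t\le\theta$, $2\bar y_tr_t\le2\bar y_t^2+r_t^2/2$ and $\chi_tr_t\ge2|\chi_t|$, the conditional mean of $\lambda_tz_t^2+2z_tr_t-r_t^2$ is at most
\[
\Big(2\theta\bar y_t^2+\frac{2|\chi_t|+\Var\zeta_t}{\theta}\Big)+2\bar y_t^2-\frac{4|\chi_t|}\theta-\frac{r_t^2}2
\le\frac{4\varphi(y_t)-2|\chi_t|}{\theta}-\frac{r_t^2}2.
\]
Since $1\le1+\lambda_t\le2$, Lemma~\ref{lem:kernel}(iii) gives
\[
\theta\E(\Pi_t-\Pi_{t-1})\le4\varphi(y_t)-\E\big(|\chi_t|+\theta r_t^2/4\big),\qquad
\theta\E\Pi_0\le\sum_{j\le0}(\theta\bar y_j^2+\Var\zeta_j).
\]
Summing and using $\Pi_T\ge0$, we obtain $\E(\sum_t|\chi_t|+\theta\norm{r}_2^2/4)\le4k(y)$. Also $|q_j|^{p/2}\le|\zeta_j|^{p/2}+|\chi_j|$. The left side of the claim thus has mean at most $5k(y)+16k(y)$, and some outcome does no worse than the mean.
\end{proof}

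\subsection{Random Sums of Columns}\label{sec:blocks}

\begin{lemma}\label{lem:blocks}
Let $0<\alpha\le1/4$. There is a dictionary $\cB_\alpha$ of density $\alpha^5$ and a map $F$ that assigns to each $\{0,\pm1\}$-vector $(\delta_j)_{j\le T}$, with support $O$, a vector $F(\delta)\in\R^T$ such that
\[
\cost_{\cB_\alpha}(F(\delta))\le20|O|\log(1/\alpha),\qquad|\supp F(\delta)|\le\alpha^{-4}|O|.
\]
If $O$ is fixed and the signs on $O$ are independent and uniform, then
\[
\E\#\{t\in[T]:|F(\delta)_t-(L\delta)_t|>\alpha\}\le9|O|.
\]
The cheap patterns of $\cB_\alpha^T$ can be listed in time $\poly(n)$, with no false entries and with probability at most $n^{-5}$ of an omission.
\end{lemma}
\begin{proof}
Let $\eta=\alpha^4$, $\tau=\eta^2$ and $H_t(X)=\sum_{j\in X}L_{t,j}^2$. At time $t$, join distinct column indices $j,j'$ by an edge of weight
\[
\omega^t_{jj'}=\sum_{t'\in[t]}L_{t',j}^2L_{t',j'}^2.
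\]
By Lemma~\ref{lem:kernel}(ii), all weighted degrees are at most $1$. Call the maximal $\tau$-strong subsets of $O$ under $\omega^t$ its \emph{$t$-components}. As $t$ grows, the weights increase and the components only merge. At most one $t$-component $X$ has $H_t(X)\ge\eta$, since two would be joined by weight at least $\eta^2=\tau$. Let $F(\delta)_t=\sum_{j\in X}L_{t,j}\delta_j$ if such an $X$ exists, and $F(\delta)_t=0$ otherwise. The support bound follows from $\sum_tH_t(O)\le|O|$.

\emph{The dictionary.} Let $\cB_\alpha^T$ consist of the nonzero vectors $F(\delta)$ for which $X=\supp\delta$ is $\tau$-strong under $\omega^T$, at cost $20|X|\log(1/\alpha)$. For general $O$ and $t\le T$, the $t$-components of $O$ are exactly the $t$-components of its $T$-components. Thus $F(\delta)$ is the sum of the vectors $F(\delta\one_X)$ over the $T$-components $X$, and these have disjoint supports. This proves the cost bound. The same decomposition at time $T-1$ proves (D2).

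A pattern on $X$ that is nonzero at $t$ has $H_t(X)/\eta\ge1$. By Lemma~\ref{lem:strong}, the sum in (D1) is at most
\[
\frac1\eta\sum_jL_{t,j}^2\sum_{m\ge1}2^m\Big(\frac{2e}\tau\Big)^m\alpha^{20m}\le\alpha^{-4}\sum_{m\ge1}\alpha^{10m}\le\alpha^5.
\]
If the pattern is cheap, the sampler of Lemma~\ref{lem:strong}, started in $X$, outputs $X$ with probability at least $\alpha^{20|X|}\ge n^{-5}$. We run it $n^7$ times from every index. For each output that is small enough and is strong (a minimum cut computation), we try all $2^{|X|}\le n^5$ signings.

\emph{The error.} The components do not depend on the signs. Hence $(L\delta)_t-F(\delta)_t$ is a Rademacher sum whose variance $V_t$ is the sum of $H_t(X)$ over the $t$-components with $H_t(X)<\eta$. Its fourth moment is at most $3V_t^2$, so it suffices to show that $\sum_tV_t^2\le3\eta|O|$.

For $j,j'\in O$, let $\tilde\omega_{jj'}$ be the sum of $L_{t,j}^2L_{t,j'}^2$ over those $t\le T$ for which $j$ and $j'$ lie in different $t$-components. No set $X\subseteq O$ with $|X|\ge2$ is $\tau$-strong under $\tilde\omega$. Otherwise, let $t$ be the last time that contributes positive weight to a pair in $X$. Then $\tilde\omega\le\omega^t$ on $X$, so $X$ lies within one $t$-component, and time $t$ contributes nothing, a contradiction. We can therefore split $O$ into singletons by fewer than $|O|$ cuts, each of $\tilde\omega$-weight less than $\tau$. Expanding the square $V_t^2$ gives
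\[
\sum_tV_t^2\le\eta\sum_tV_t+2\sum_{j<j'}\tilde\omega_{jj'}\le\eta|O|+2\tau|O|\le3\eta|O|.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

The signs of the vector $q$ in Lemma~\ref{lem:predict} are not random. Repeated halving writes $q$ as a sum of randomly signed vectors at different scales, to which Lemma~\ref{lem:blocks} applies.

\begin{lemma}\label{lem:approx}
There is a dictionary $\cY$ of density $2\theta$ such that for every $y=(u_j^\top x)_{j\le T}$ some $z\in\R^T$ satisfies
\[
\max_{t\in[T]}|z_t-y_t|\le4,\qquad\cost_\cY(z)\le Ck(y)\log(1/\theta),\qquad|\supp z|\le Ck(y)/\theta.
\]
Its cheap patterns can be listed as in Lemma~\ref{lem:main}.
\end{lemma}
\begin{proof}
\emph{The dictionary.} For $i\ge0$, let $\alpha_i=\theta\,8^{-i-1}$ and $\xi_i=\alpha_i^4$. Let $\Gamma_i(v,v')$ equal $v+2^iv'/\theta$ if this number exceeds $4^{-i}$ in absolute value, and $0$ otherwise. Given $I$, start with the empty dictionary $\cZ_I$ and put
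\[
\cZ_i=[\Gamma_i,\xi_i;\cZ_{i+1},\cB_{\alpha_i}],\qquad i=I-1,\dots,0.
\]
This is allowed because $\xi_{i+1}$ and $\alpha_i^5$ are at most $\xi_i/2$. The resulting $\cZ_0$ grows with $I$, so the union $\cZ$ over all $I$ is a dictionary of density $\xi_0\le\theta$. The patterns $(v\mathbf e_t,\log(4v^2/\theta))$, with $v$ a nonzero integer, form a dictionary $\mathcal E$ of density $\theta$. Let $\Gamma_*(v,v')$ be $v'$ if $v'\ne0$ and $v$ otherwise, and set $\cY=[\Gamma_*,2\theta;\cZ,\mathcal E]$.

Every pattern of $\cB_{\alpha_i}$ costs more than $i$, so only the levels $i\le5\log n$ occur in cheap patterns. These can thus be listed by $\cO(\log n)$ applications of Lemmas~\ref{lem:blocks} and~\ref{lem:combine}, each involving lists of length at most $n^6$.

\emph{Halving.} Write $k=k(y)$, and take $q$ and $r$ from Lemma~\ref{lem:predict}. Let $q^{(0)}=q$. Given $q^{(i)}$, let $O_i$ be the set of its odd coordinates, let $\delta^{(i)}$ have independent uniform signs on $O_i$ and vanish elsewhere, and put $q^{(i+1)}=(q^{(i)}-\delta^{(i)})/2$. Each sequence $2^iq_j^{(i)}$ is a martingale that never crosses zero, so $\E|q_j^{(i)}|=2^{-i}|q_j|$. Hence $q^{(i)}=0$ for all large $i$ almost surely, and
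\begin{equation}\label{eq:odd}
\E|O_i|\le\sum_j\min\{1,2^{-i}|q_j|\}\le21\cdot2^{-ip/2}k.
\end{equation}
The vectors $y^{(i)}=2^iLq^{(i)}/\theta\in\R^T$ satisfy
\begin{equation}\label{eq:levels}
y^{(i)}=y^{(i+1)}+\frac{2^i}\theta L\delta^{(i)},\qquad y^{(i)}=y-r-\sum_{l<i}\frac{2^l}\theta L\delta^{(l)}.
\end{equation}
Let $f^{(i)}=F(\delta^{(i)})$ be given by Lemma~\ref{lem:blocks} with $\alpha=\alpha_i$. Set $z^{(i)}=0$ once $q^{(i)}=0$, and $z^{(i)}=\Gamma_i(z^{(i+1)},f^{(i)})$ for smaller $i$.

\emph{Accuracy.} Let $E$ be the set of $t$ such that $|r_t|>2$, or $|f^{(i)}_t-(L\delta^{(i)})_t|>\alpha_i$ for some $i$. By Lemmas~\ref{lem:predict} and~\ref{lem:blocks} and~\eqref{eq:odd}, $\E|E|\le Ck$. For $t\notin E$, downward induction gives $|z_t^{(i)}-y_t^{(i)}|\le\frac32\cdot4^{-i}$. Indeed, the error before thresholding is at most
\[
\tfrac32\cdot4^{-i-1}+2^i\alpha_i/\theta=\tfrac12\cdot4^{-i},
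\]
and thresholding adds at most $4^{-i}$. The same calculation shows that $z_t^{(i)}\ne0$ implies $|y_t^{(i)}|>\frac12\cdot4^{-i}$. For $t\in E$ let $v_t$ be a nonzero integer within $1$ of $y_t$, and let $v_t=0$ elsewhere. Then $z=\Gamma_*(z^{(0)},v)$ is within $4$ of $y$ in every coordinate.

\emph{Support and cost.} The terms of the sum in~\eqref{eq:levels} are martingale differences. By Lemma~\ref{lem:kernel}(ii) and~\eqref{eq:odd}, the sum has expected squared norm at most $C4^ik/\theta$. We also have $\norm{r}_2^2\le21k/\theta$ and $\sum_t\min\{1,y_t^2\}\le k/\theta$. Consequently,
\[
\E|\supp z^{(i)}|\le\E|E|+4\cdot16^i\,\E\sum_t\min\{1,(y_t^{(i)})^2\}\le C\,64^ik/\theta.
\]
In particular $\E|\supp z|\le Ck/\theta$. Applying~\eqref{eq:combine} at every level,
\[
\E\cost_\cZ(z^{(0)})\le\sum_{i\ge0}\Big(\big(20\log(1/\alpha_i)+1\big)\E|O_i|+\xi_i\E|\supp z^{(i+1)}|\Big)\le Ck\log(1/\theta).
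\]
For $t\in E$ we have $\log(4v_t^2/\theta)\le C\log(1/\theta)+C\varphi(y_t)$, so $\E\cost_{\mathcal E}(v)\le Ck\log(1/\theta)$. One more application of~\eqref{eq:combine} gives $\E\cost_\cY(z)\le Ck\log(1/\theta)$. By Markov's inequality, some outcome satisfies the cost and support bounds together.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $g(v)=(\max\{|v|-5,0\})^p$ and $\Gamma(v,v')=g(v)-2^pg(v')$, and set $\cD=[\Gamma,4\theta;\cY,\cY]$. The listing procedure comes from Lemmas~\ref{lem:approx} and~\ref{lem:combine}.

For $h\in2^{\mathbb Z}$, let $z_h$ be the vector that Lemma~\ref{lem:approx} gives for $y/h$, and let $\Delta_h=\Gamma(z_h,z_{2h})$. Then $h^p\Delta_h=h^pg(z_h)-(2h)^pg(z_{2h})$. The $t$-th coordinate of $h^pg(z_h)$ vanishes for $h\ge|y_t|$ and tends to $|y_t|^p$ as $h\to0$. The first claim follows by telescoping.

If $h<|y_t|$, the $t$-th coordinate of $\Delta_h$ is the difference of the $p$-th powers of two nonnegative numbers within $18$ of $|y_t|/h$. Its absolute value is thus at most $C(|y_t|/h)^{\max\{p-1,0\}}$. It is zero for $h\ge|y_t|$. Since $2\max\{p-1,0\}<p$, summing a geometric series gives the second claim.

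Finally, \eqref{eq:combine} and Lemma~\ref{lem:approx} give $\cost_\cD(\Delta_h)\le Ck(y/h)\log(1/\theta)$. For every $v>0$,
\[
\sum_hh^p\varphi(v/h)=\theta v^2\sum_{h\ge v}h^{p-2}+\theta v\sum_{\theta v\le h<v}h^{p-1}+(\theta v)^{p/2}\sum_{h<\theta v}h^{p/2}\le C\Lambda v^p.
\]
This proves the third claim, as $\gamma^2=\Lambda\log(1/\theta)$.
\end{proof}

\section{Optimal Dependence on $\eps$}

We first record the lower bound. It repeats a hard offline instance at growing scales, as is done for $p=2$ in~\cite{CMP}.

\begin{theorem}\label{thm:lower}
Let $p\in(0,2)$ and $d^{-1/2}<\eps\le1/10$. There are streams in $\R^d$ with arbitrarily large $n\kappa$ for which every online $\eps$-embedding keeps $\Omega(\eps^{-2}d\log(n\kappa))$ rows.
\end{theorem}
\begin{proof}
Andoni, Krauthgamer and Woodruff~\cite{AKW} showed that in this range of $\eps$ there is a graph $G$ on $d$ vertices such that every reweighted subgraph preserving all cuts up to $1\pm3\eps$ has $\Omega(d/\eps^2)$ edges. Let $B$ have the row $c^{1/p}(\mathbf e_i-\mathbf e_j)^\top$ for each edge $ij$ of weight $c$. On $\{0,1\}$-vectors, $\norm{Bx}_p^p$ is the cut function of $G$. Stream the blocks $2^{i/p}B$ for $i=0,\dots,J-1$. Subtracting the guarantees before and after block $i$ shows that the error on this block is at most $3\eps\cdot2^i\norm{Bx}_p^p$. Hence $\Omega(d/\eps^2)$ rows are kept from every block. The nonzero singular values of all prefixes are bounded below in terms of $B$ alone, so $\log(n\kappa)=\cO(J)$ for large $J$.
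\end{proof}

For $p=1$ this bound is attained. We combine the two barriers of~\cite{BSS,CMP} with the volume of a Minkowski difference, which Reis and Rothvoss~\cite{RR} introduced for the offline problem.

\begin{theorem}\label{thm:p=1}
For $p=1$ and $\eps\in(0,1/2]$, a deterministic algorithm produces an online $\eps$-embedding that keeps $\cO(\eps^{-2}d\log(n\kappa))$ rows on every stream.
\end{theorem}
\begin{proof}
Let $Q$ be an origin-symmetric convex body with support function $h_Q$, and let $a\ne0$. Define $Q(s)=Q+s[-a,a]$ for $s\ge0$, and $Q(s)=\{z:z+|s|[-a,a]\subseteq Q\}$ for $s<0$. A chord of $Q$ parallel to $a$, of length $l$, becomes a chord of length $\max\{l+2s\norm{a}_2,0\}$. Thus
\[
\vol Q(s)\ge(1+s\mu)\vol Q,\qquad\text{where }\mu=\frac{2\norm{a}_2\vol_{d-1}(\mathrm{proj}_{a^\perp}Q)}{\vol Q}.
\]
If $1+s\mu>0$, then $Q(s)$ is again a symmetric convex body, and $h_{Q(s)}(x)\le h_Q(x)+s|a^\top x|$.

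Let $\eta=\eps/2$. We maintain two symmetric convex bodies, both initially the Euclidean ball of radius $\eta$, such that after $T$ rows
\begin{equation}\label{eq:barrier}
0\le h_{Q^\pm}(x)\le\eta\big(\norm{x}_2+\norm{A^{(T)}x}_1\big)\mp\sum_{t\le T}(w_t-1)|a_t^\top x|.
\end{equation}
This implies~\eqref{eq:goal}. Zero rows are discarded. When a row $a\ne0$ receives weight $w$, we replace $Q^\pm$ by $Q^\pm(\eta\mp(w-1))$, which preserves~\eqref{eq:barrier} provided that both volumes stay positive. Let $\mu^\pm$ be the values of $\mu$ for the two bodies, and let $\Phi=\vol Q^+\cdot\vol Q^-$. We choose $w$ by the first rule that applies.
\begin{enumerate}[label=(\roman*)]
\item If $\mu^->\eta$, take $w=1$. Then $\Phi$ grows by a factor of at least $1+\eta^2$.
\item If $\mu^-\le(1+\eta)\mu^+$, take $w=0$. The factor is at least $(1+\mu^-)(1-(1-\eta)\mu^-)$, which is at least $1$ because $\mu^-\le\eta$.
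\item Otherwise take $w=1+\eta/(2\mu^-)$. The factor is at least
\[
\Big(1-\frac{\eta}{2(1+\eta)}\Big)\Big(1+\frac\eta2\Big)=1+\frac{\eta^2}{4(1+\eta)}.
\]
\end{enumerate}
In each case both volumes stay positive. Thus $\Phi$ never decreases, and every kept row multiplies it by at least $1+\eta^2/8$. Adding the two inequalities in~\eqref{eq:barrier} shows that both bodies lie in the ball of radius $2\eta(1+\sqrt n\kappa)$. So $\Phi$ grows by at most $(2+2\sqrt n\kappa)^{2d}$ in total, and the bound follows.
\end{proof}

\section{Conclusion}

For every $p\in(0,2)$, online $\ell_p$ row sampling at constant accuracy needs $\Theta(d\log(n\kappa))$ rows, and this number can be reached in polynomial time. For $p=1$ and $\eps>d^{-1/2}$ the exact order is $\eps^{-2}d\log(n\kappa)$. Some gaps remain. The efficient algorithm loses logarithms of $1/\eps$, and a power of $1/\eps$ when $p<1$. It also assumes a stream fixed in advance, remembers the rows that it discards, and has a running time of high polynomial degree. The argument does not cover $p>2$, where the sums over scales in the proof of Lemma~\ref{lem:main} diverge.

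\appendix

\section{Some Facts about the Auxiliary Rows}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(i) We have $(Ly)_t=u_t^\top M_{t-1}^{-1}M_{t-1}x=y_t$. Moreover $|y_t|\le|a_t^\top x|$ for $t\ge1$, and each of the $N$ initial rows has $|y_j|^p\le\norm{x}_2^p/N$.

(ii) The row sum equals $\lambda_t$. By the Sherman--Morrison formula,
\begin{equation}\label{eq:sm}
M_{t-1}^{-1}-M_t^{-1}=\frac{M_{t-1}^{-1}u_tu_t^\top M_{t-1}^{-1}}{1+\lambda_t}.
\end{equation}
Hence $L_{t,j}^2\le2u_j^\top(M_{t-1}^{-1}-M_t^{-1})u_j$. Summing over $t>\max\{j,0\}$ gives at most $2u_j^\top M_{\max\{j,0\}}^{-1}u_j\le2\theta$.

(iii) We have $v_t^\top M_{t-1}^{-1}v_t=\Pi_{t-1}+2z_tr_t+\lambda_tz_t^2$ and $u_t^\top M_{t-1}^{-1}v_t=r_t+\lambda_tz_t$. By~\eqref{eq:sm}, $\Pi_t$ is the first quantity minus the square of the second divided by $1+\lambda_t$, which simplifies to the stated identity. The matrix $(u_j^\top M_0^{-1}u_{j'})_{j,j'\le0}$ is an orthogonal projection with diagonal entries $1/\lceil1/\theta\rceil$.

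(iv) We have $\det M_t=(1+\lambda_t)\det M_{t-1}$, so each heavy row adds at least $\theta/2$ to $\log\det M_t$, which never decreases. Also $M_0\succeq N^{-2/p}I$ and $M_t\preceq M_0+nR^2I$.
\end{proof}

\section{Counting Strong Sets}\label{app:strong}

\begin{proof}[Proof of Lemma~\ref{lem:strong}]
Let $X$ be $\tau$-strong with $|X|=m$, and let $S(X)$ be the sum, over the spanning trees of $X$, of the product of their edge weights. We first show that $S(X)\ge(\tau/2)^{m-1}$. A bound of this form is due to Ok and Thomassen~\cite{OT}; we derive it from Karger's random contraction~\cite{Kar}. Repeatedly contract an edge between different groups of vertices of $X$, chosen with probability proportional to its weight. When $i\ge2$ groups remain, the total weight between them is at least $\tau i/2$. A given ordered spanning tree is therefore produced with probability at most the product of its weights divided by $(\tau/2)^{m-1}m!$. These probabilities sum to $1$ and each tree has $(m-1)!$ orderings, so the bound follows.

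The sampler includes each arc $v\to v'$ independently with probability $1-e^{-\omega_{vv'}}$, where $\omega$ denotes the weights, and outputs the set reachable from $j$. Fix a spanning tree $\mathcal T$ of $X$, oriented away from $j$. The arcs with tail in $X$ are exactly those of $\mathcal T$ with probability
\[
\prod_{vv'\in\mathcal T}(e^{\omega_{vv'}}-1)\prod_{v\in X}\exp\Big(-\sum_{v'}\omega_{vv'}\Big)\ge e^{-m}\prod_{vv'\in\mathcal T}\omega_{vv'}.
\]
These events are disjoint and each yields the output $X$. Hence $X$ is output with probability at least $e^{-m}S(X)\ge(\tau/2e)^m$.
\end{proof}

\end{document}
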